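# LISTING THE SEQUENTIALLY LIFTED FACETS OF THE KNAPSACK POLYTOPE FROM MINIMAL COVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential up-lifting turns a minimal cover \(S\) of a knapsack inequality in \(n\) variables into a facet of the knapsack polytope, and many lifting orders may give the same facet. In this paper we show that the distinct facets can be listed in time quasipolynomial in \(n\) and their number. Given \(k\ge1\) of the facets obtained from \(S\), we find another one, or prove that there is none, in \((2k)^{O(\log n\log|S|)}\) arithmetic operations, whatever the size of the weights. A second procedure takes \((nk)^{O(\log 2a_0)}\) operations, where \(a_0\) is the capacity. The order of this exponent is best possible among methods that work for arbitrary independence systems given by a membership test.

We then consider all minimal covers together. If they yield \(R\) sequentially lifted facets, then at most \(nR\) covers, each an interval followed by the tail of a strong cover, suffice to generate them. These covers can be found in a number of operations polynomial in \(n\) and \(R\), whereas the weak covers of Balas and Zemel can be exponentially many even when \(R=1\). Hence all \(R\) facets can be listed in \((2R)^{O(\log^2n)}\) operations. Facets that require simultaneous lifting or down-lifting are not treated.

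## 1. Introduction and preliminaries

A minimal cover gives one facet of the knapsack polytope for each order in which the remaining variables are lifted [13]. Different orders, and different covers, often give the same facet. Can the distinct facets be listed with an amount of work governed by their number?

Balas and Zemel [2] reduce the 24 relevant orders of an example to 3, and they prove that the so-called weak covers generate all sequentially lifted facets. They give no bound on the work. We answer the question with a quasipolynomial bound. Whether a polynomial bound holds remains open.

In § 2 we treat a single cover, with arbitrary weights. In § 3 we give a better bound for small weights, with an example that matches it for methods based on membership tests. In § 4 we show how few covers are needed, how to find them, and hence how to list the facets obtained from all minimal covers.

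One sequentially lifted facet can be computed or recognized in polynomial time [16]. Hojny and Roy [7] enumerate these facets up to symmetry in time \(n^{O(\sigma)}\) when there are \(\sigma\) distinct weights. We know of no earlier bound in terms of the number of facets.

As recalled below, the facets from one cover are the maximal members of an independence system with a polynomial membership test. This alone does not help, since for such systems it is NP-hard to decide whether a list of maximal members is incomplete [9]. When the minimal nonmembers are given explicitly, the listing problem is solvable in quasipolynomial time [6], though not in output-polynomial time under the exponential time hypothesis [8]. Here they are not given, and they can outnumber the facets superpolynomially.

Several of our tools are borrowed. Bounding the minimal nonmembers in terms of the maximal members is the method of dual-bounded families; see [4] for an inequality of this type with a logarithmic exponent. Generating candidate transversals from forbidden traces follows Mary [11], and the separation of large and small critical sets in Lemma 2 is in the spirit of [14]. The recursion in § 3 is modeled on that of Ehrenfeucht and Haussler [5], and § 4 uses Behle's construction of threshold decision diagrams [3]. The new ingredients are Lemmas 1–4 and Theorem 4.

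We use mainly the notation of [2]. Consider the inequality

\[
\sum_{j\in N}a_jx_j\le a_0,\qquad x\in\{0,1\}^n, \tag{1}
\]

where \(N=\{1,\dots,n\}\), the data are integers, \(a_0\ge a_1\ge\dots\ge a_n>0\), and \(\sum_{j\in N}a_j>a_0\). The convex hull \(P\) of its solutions is full-dimensional.

We write \(a(M)=\sum_{j\in M}a_j\) and \([i,j]=\{i,\dots,j\}\), and \(M+j\), \(M-j\) for adding and deleting an element. Logarithms are to base 2. An *operation* is an addition, subtraction or comparison of integers of absolute value \(O(a(N))\), or a bookkeeping step.

A set \(S\subseteq N\) is a *cover* if \(a(S)>a_0\), and *feasible* otherwise. Let \(S\) be an inclusionwise minimal cover, and let \(s=|S|\ge2\). *Sequential lifting* starts from \(\sum_{j\in S}x_j\le s-1\) and takes the indices of \(N-S\) in some order. Each receives the largest coefficient that keeps the inequality valid while the later variables are fixed at 0. The result is a facet of \(P\) [13]. Its smallest positive coefficient is 1, so two such inequalities define the same facet only if they are identical.

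Let \(S_u\) consist of the first \(u\) elements of \(S\), and put

\[
\mu_u=a(S_u)\quad(0\le u\le s),\qquad \lambda=a(S)-a_0 .
\]

By minimality, \(0<\lambda\le a_j\) for all \(j\in S\). For \(j\in N-S\), let \(\pi_j\) be the largest \(u\) with \(\mu_u\le a_j\), and let

\[
J=\{j\in N-S: a_j>\mu_{\pi_j+1}-\lambda\}.
\]

The *height* of \(M\subseteq J\) is \(h(M)=\min\{s,\sum_{j\in M}(\pi_j+1)\}\). We call \(M\) an *obstruction* if

\[
a(M)\le\mu_{h(M)}-\lambda, \tag{2}
\]

and we call \(K\subseteq J\) *free* if it contains no obstruction.

The following result is contained in Theorems 3, 8, 9 and Corollary 9.1 of [2]. For its formulation by free sets, see [12] and [7, Theorem 2].

**Theorem 1** (Balas and Zemel). *For \(K\subseteq J\), the inequality*

\[
\sum_{j\in S}x_j+\sum_{j\in N-S}\pi_jx_j+\sum_{j\in K}x_j\le s-1 \tag{3}
\]

*is valid for \(P\) if and only if \(K\) is free. The facets obtained from \(S\) by sequential lifting are the inequalities (3) with \(K\) a maximal free set. They include every facet with integer coefficients, coefficient 1 on \(S\), and right-hand side \(s-1\).*

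In §§ 2 and 3 we rely on two simple properties.

**Proposition 1.** (a) *Freeness can be tested in \(O(ns)\) operations.*

(b) *Let \(Y,Y',Z\subseteq J\), with \(Y\) and \(Y'\) disjoint from \(Z\). Suppose that \(h(Y')=h(Y)\) and \(a(Y')\le a(Y)\). If \(Y\cup Z\) is an obstruction, then so is \(Y'\cup Z\).*

*Proof.* For disjoint sets, \(h(Y\cup Z)=\min\{s,h(Y)+h(Z)\}\). This gives (b). It also lets us compute, by adding the elements of \(K\) one at a time, the least weight of a subset of \(K\) of each height. Comparing these weights with (2) gives (a). Q.E.D.

## 2. Facets from a given cover

In this section and the next, \(S\) is fixed and \(K_1,\dots,K_k\), \(k\ge1\), are distinct maximal free sets. Let \(\mathcal D=\{J-K_1,\dots,J-K_k\}\). A *transversal* is a subset of \(J\) that meets every member of \(\mathcal D\), that is, one contained in no \(K_i\). We note three facts.

(i) Every obstruction is a transversal, since the \(K_i\) are free.

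(ii) Consequently, a minimal transversal is either free or itself an obstruction.

(iii) The list \(K_1,\dots,K_k\) is incomplete if and only if some minimal transversal is free. Any free transversal extends greedily to a maximal free set not on the list.

Our task is therefore to find a free transversal or to show that there is none. We will see that either a small configuration exhibits one, or all minimal transversals lie in a small family that can be generated.

Let \(Y\subseteq X\subseteq J\). We say that \(Y\) is *lightest in \(X\)* if every other subset of \(X\) of the same height has strictly greater weight. At most \(s+1\) sets are lightest in \(X\).

We say that \(Y\) is *pinned in \(X\)* by a transversal \(M\) if \(M\cap X=Y\) and, for each \(j\in Y\), some \(D(j)\in\mathcal D\) satisfies

\[
D(j)\cap(M\cup X)=\{j\}. \tag{4}
\]

**Lemma 1.** *If \(Y\) is pinned in \(X\) by \(M\) and is not lightest in \(X\), then every minimal transversal contained in \(M\) is free.*

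*Proof.* Choose \(Y'\subseteq X\) with \(Y'\ne Y\), \(h(Y')=h(Y)\) and \(a(Y')\le a(Y)\). As the weights are positive, there is some \(j\in Y-Y'\).

Let \(M'\subseteq M\) be a minimal transversal. By (4) it contains \(Y\), so \(M'\cap X=Y\). If \(M'\) is not free, it is an obstruction by (ii). By Proposition 1(b), so is \((M'-Y)\cup Y'\). This set lies in \((M\cup X)-j\) and therefore misses \(D(j)\), contrary to (i). Q.E.D.

Now put

\[
\ell=3\lceil\log(s+1)\rceil+9,\qquad w=2\lceil\log k\rceil+4,\qquad d=16\,w\ell. \tag{5}
\]

**Lemma 2.** *Suppose that, whenever \(|X|\le\ell\), every set pinned in \(X\) is lightest in \(X\). Then for each \(W\subseteq J\) with \(|W|=d\) one can find, in \(2^{O(d)}(nk)^{O(1)}\) operations, a set \(Y_W\subseteq W\) such that \(M\cap W\ne Y_W\) for every minimal transversal \(M\).*

*Proof.* For \(|X|=\ell\), call \(Z\subseteq X\) *nearly lightest in \(X\)* if there is a \(Q\subseteq Z\) with \(|Q|\le\ell/8\) such that \(Z-Q\) is lightest in \(X-Q\). Say that a set \(Y\subseteq W\) is

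- of the *first kind* if \(|D\cap W|\ge w\) and \(|D\cap Y|=1\) for some \(D\in\mathcal D\);
- of the *second kind* if \(Y\cap X\) is nearly lightest in \(X\) for at least half of the \(\ell\)-subsets \(X\) of \(W\).

All subsets of \(W\) can be classified by exhaustive search within the stated bound. It suffices to show that some subset is of neither kind, while every trace \(M\cap W\) of a minimal transversal is of at least one kind.

(a) Choose \(Y\subseteq W\) uniformly at random. If \(|D\cap W|=m\ge w\), then \(m\ge4\), and \(|D\cap Y|=1\) has probability

\[
m2^{-m}\le2^{-m/2}\le\frac1{4k}.
\]

So \(Y\) is of the first kind with probability at most \(1/4\).

The binary entropy of \(1/8\) is less than \(2/3\). Hence the number of nearly lightest sets in an \(\ell\)-set is at most

\[
(s+1)\sum_{i\le\ell/8}\binom{\ell}{i}\le(s+1)2^{2\ell/3}\le2^\ell/8 .
\]

The expected proportion of sets \(X\) in which \(Y\cap X\) is nearly lightest is thus at most \(1/8\). By Markov's inequality, \(Y\) is of the second kind with probability at most \(1/4\). So some \(Y\) is of neither kind.

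(b) Let \(M\) be a minimal transversal, and suppose that \(Y=M\cap W\) is not of the first kind. By minimality, each \(j\in Y\) has a set \(D(j)\in\mathcal D\) with \(D(j)\cap M=\{j\}\). Then \(|D(j)\cap W|<w\). For an \(\ell\)-subset \(X\) of \(W\), put

\[
Q_X=\{j\in Y\cap X: D(j)\cap X\ne\{j\}\}.
\]

There are at most \(dw\) pairs \((j,j')\) with \(j\in Y\) and \(j'\in(D(j)\cap W)-j\). A uniformly random \(X\) contains a given pair with probability at most \(\ell^2/d^2\). So the expectation of \(|Q_X|\) is at most \(w\ell^2/d=\ell/16\), and \(|Q_X|\le\ell/8\) for at least half of the sets \(X\).

The set \((Y\cap X)-Q_X\) is pinned in \(X-Q_X\) by \(M\). By hypothesis it is lightest in \(X-Q_X\). Thus \(Y\) is of the second kind. Q.E.D.

We also use Sauer's lemma [15]. If \(\mathcal F\) is a family of subsets of an \(m\)-set, and there is no \(d\)-set \(W\) all of whose subsets have the form \(M\cap W\) with \(M\in\mathcal F\), then \(|\mathcal F|\le\sum_{i<d}\binom mi\).

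**Theorem 2.** *Given a minimal cover \(S\) for (1) and \(k\ge1\) distinct facets obtained from it by sequential lifting, one can find another such facet, or establish that there is none, in \((2k)^{O(\log n\log s)}\) operations. If \(S\) yields exactly \(k\) such facets, they can all be listed within a bound of the same form.*

*Proof.* (a) Run through all \(X\subseteq J\) with \(|X|\le\ell\), all \(Y\subseteq X\) that are not lightest in \(X\), and all choices of \(D(j)\in\mathcal D\), \(j\in Y\), with \(D(j)\cap X=\{j\}\). For each choice, the largest set \(M\) satisfying \(M\cap X=Y\) and (4) is

\[
M=Y\cup\Big(J-X-\bigcup_{j\in Y}D(j)\Big).
\]

If this set is a transversal, reduce it to a minimal one. By Lemma 1 the result is free, and we are done. There are at most \((n+1)^\ell(k+1)^\ell\) choices.

(b) If (a) finds nothing, the hypothesis of Lemma 2 holds. Compute \(Y_W\) for every \(d\)-subset \(W\) of \(J\). Let \(J_i\) consist of the first \(i\) elements of \(J\), and let

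\[
\mathcal F_i=\{M\subseteq J_i: M\cap W\ne Y_W\text{ for every }d\text{-subset }W\text{ of }J_i\}.
\]

By Sauer's lemma, \(|\mathcal F_i|\le n^d\). If \(M\in\mathcal F_{i+1}\), then \(M\cap J_i\in\mathcal F_i\). So \(\mathcal F_{i+1}\) is obtained by testing two extensions of each member of \(\mathcal F_i\).

The last family \(\mathcal F_{|J|}\) contains every minimal transversal. Test each of its members for being a free transversal. By (iii), this either produces a new facet or proves the list complete.

(c) The two stages take \((nk)^{O(\ell)}+n^{O(d)}k^{O(1)}\) operations. Since \(\ell=O(\log s)\) and \(d=O(\log s\log2k)\), this is \((2k)^{O(\log n\log s)}\). For the last assertion, find one maximal free set greedily and repeat the procedure until the list is complete. Q.E.D.

**Corollary 2.1.** *If \(S\) yields exactly \(k\) sequentially lifted facets, then it has at most \(n^d=(2k)^{O(\log n\log s)}\) minimal obstructions.*

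*Proof.* For the complete list, the transversals are exactly the sets that are not free. So the minimal transversals are the minimal obstructions. Stage (a) finds nothing, and they all belong to \(\mathcal F_{|J|}\). Q.E.D.

## 3. Knapsacks with small weights

When \(a_0\) is polynomial in \(n\), the exponent can be reduced to \(O(\log n)\). The procedure uses the knapsack only through tests of freeness. The weights enter in its analysis, as follows.

For \(U,X\subseteq J\), let

\[
\Sigma(U,X)=\{(h(M\cap X),\,a(M\cap X)): M\subseteq U\text{ is an obstruction}\}.
\]

Let \(\Phi(U)\) be the average of \(|\Sigma(U,X)|\) over all \(X\subseteq J\). Then \(\Phi\) is nondecreasing, and \(\Phi(U)\ge1\) unless \(U\) is free. Since every obstruction is feasible,

\[
\Phi(U)\le(s+1)(a_0+1). \tag{6}
\]

**Lemma 3.** *If \(j\in V\subseteq U\subseteq J\) and \(V-j\) is free, then*

\[
\Phi(U)\ge\Phi(V)+\tfrac12\Phi(U-j).
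\]

*Proof.* Fix \(X\subseteq J-j\), and put

\[
A^+=\Sigma(V,X+j),\qquad A^-=\Sigma(V,X),\qquad A^0=\Sigma(U-j,X)=\Sigma(U-j,X+j).
\]

The sets \(A^+\) and \(A^-\) are disjoint. Otherwise there are obstructions \(M_1,M_2\subseteq V\) such that \(M_1\cap(X+j)\) and \(M_2\cap X\) have the same height and weight. By Proposition 1(b), \((M_1-(X+j))\cup(M_2\cap X)\) is then an obstruction inside the free set \(V-j\).

It follows that

\[
|\Sigma(U,X+j)|+|\Sigma(U,X)|\ge|A^+\cup A^0|+|A^-\cup A^0|\ge|A^+|+|A^-|+|A^0|.
\]

Averaging over \(X\subseteq J-j\) gives \(2\Phi(U)\ge2\Phi(V)+\Phi(U-j)\). Q.E.D.

**Theorem 3.** *Both tasks of Theorem 2 can be performed in \((nk)^{O(\log2a_0)}\) operations.*

*Proof.* For \(L\subseteq U\subseteq J\) and an integer \(r\ge0\), the procedure \(\mathrm{Search}(L,U,r)\) looks for a free transversal \(M\) with \(L\subseteq M\subseteq U\). If it finds one, the whole computation stops. Otherwise it returns "none" or "fail".

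1. If \(U\) is not a transversal, return "none". Otherwise, if \(U\) is free, stop with \(U\). Otherwise, if \(L=U\), return "none". Otherwise, if \(r=0\), return "fail".
2. Choose \(j\in U-L\) and call \(\mathrm{Search}(L,U-j,r-1)\). If the answer is "none", return the answer of \(\mathrm{Search}(L+j,U,r)\).
3. Otherwise call \(\mathrm{Search}(L+j,(U\cap K_i)+j,r-1)\) for every \(i\) with \(L\subseteq K_i\). If one of these calls fails, return "fail". If none fails, return the answer of \(\mathrm{Search}(L,U-j,r)\).

Every recursive call decreases \(|U-L|\). We prove (a) and (b) by induction on this quantity.

(a) *The answer "none" is always correct.* This is clear in steps 1 and 2. For step 3, let \(M\) be a free transversal between \(L\) and \(U\). If \(M-j\) is a transversal, it is a free transversal between \(L\) and \(U-j\). If not, then \(j\in M\) and \(L\subseteq M-j\subseteq K_i\) for some \(i\). In that case \(M\) lies between \(L+j\) and \((U\cap K_i)+j\). Either way, one of the calls in step 3 cannot answer "none".

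(b) *The procedure does not fail if \(\Phi(U)<(3/2)^r\).* Failure in step 1 requires \(r=0\) and \(\Phi(U)\ge1\), which is excluded. The calls with parameter \(r\) do not fail, by induction and the monotonicity of \(\Phi\).

If step 3 is reached, the first call of step 2 has failed, so \(\Phi(U-j)\ge(3/2)^{r-1}\). Lemma 3 with \(V=(U\cap K_i)+j\) gives

\[
\Phi(V)<(3/2)^r-\tfrac12(3/2)^{r-1}=(3/2)^{r-1}.
\]

So the calls with parameter \(r-1\) in step 3 do not fail either.

(c) Each call makes at most one call with the same \(r\) and at most \(k+1\) calls with \(r-1\). A chain of calls with the same \(r\) has length at most \(n+1\). So there are at most \(((n+1)(k+2))^r\) calls in all.

Run \(\mathrm{Search}(\emptyset,J,r)\) for \(r=0,1,\dots\) until it does not fail. By (b), (6) and \(s\le a_0+1\), this happens for some \(r=O(\log2a_0)\). The complete list is obtained by repetition, as before. Q.E.D.

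**Example.** Let \(p\ge2\) and \(b=p2^p\). Put \(c_i=b+2^i\) for \(0\le i<p\), and \(t=\sum_ic_i=pb+2^p-1\). Take \(a_0=t(t+2)\). Let \(S\) consist of \(t\) items of weight \(t+2\) and one item of weight \(t\). For each \(i\), add a class of \(2^p\) items of weight \((t+1)c_i\).

Then \(S\) is a minimal cover with \(\lambda=t\), and \(\mu_u=(t+2)u\) for \(u\le t\). An item \(j\) of class \(i\) has weight \(\mu_{c_i}-c_i\), with \(0<c_i<\lambda\). So \(j\in J\) and \(\pi_j+1=c_i\).

Let \(M\subseteq J\) and \(u=\sum_{j\in M}(\pi_j+1)\), so that \(a(M)=(t+1)u\). For \(u\le t\), condition (2) says that \(u\ge t\). For \(u>t\) it fails, since \((t+1)^2>a_0\). Thus \(M\) is an obstruction exactly when \(u=t\).

By the size of \(b\), the equation \(u=t\) forces \(|M|=p\). Moreover, \(p\) powers of 2 can sum to \(2^p-1\) only if they are distinct. The obstructions are therefore the sets with exactly one item from each class, and a maximal free set omits exactly one class.

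So there are \(k=p\) facets and \(2^{p^2}\) minimal obstructions. Both \(n\) and \(a_0\) are \(2^{\Theta(p)}\). In particular, the bound of Corollary 2.1 cannot be made polynomial.

**Remark 1.** The procedure of Theorem 3 lists the maximal members of any independence system from membership tests, since \(\mathrm{Search}\) cannot fail when \(r\ge|U-L|\). Every deterministic procedure with this property must test each minimal nonmember (compare [10]). Indeed, an untested one could be added to the system without changing any answer, and it would be a new maximal member. In the example this requires \((nk)^{\Omega(\log a_0)}\) tests. The exponent in Theorem 3 thus has the best possible order for such procedures. The argument says nothing about procedures that make other use of the weights.

## 4. Facets from all minimal covers

Let \(R\) be the number of distinct facets obtained by sequential lifting from all minimal covers for (1). To apply the preceding results we need a short list of covers that generate these facets.

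Recall from [1], [2] that the *extension* \(E(S)\) consists of \(S\) and all items at least as heavy as its heaviest member. Among the minimal covers of a given size, those with inclusionwise maximal extension are *strong*, and those with inclusionwise minimal extension are *weak*. Equivalently, \(S\) is strong if \(E(S)=N\), or if replacing its heaviest member by the heaviest item outside \(E(S)\) gives a feasible set.

The weak covers generate all \(R\) facets, whereas the strong covers in general do not [2, § 3]. But the weak covers can be far too many.

**Example.** Let \(n=2r\), \(a_j=n^2-j\) and \(a_0=rn^2\). The minimal covers are the sets of size \(r+1\), and each yields only the facet \(\sum_jx_j\le r\). Every minimal cover containing item 1 is its own extension and hence weak. So \(R=1\), while there are at least \(\binom{n-1}{r}\) weak covers.

We will use slight modifications of the strong covers instead. For a nonempty set \(C\), let \(f(C)\) be its first element. Let \(g(C)\) be the first index after \(f(C)\) that is not in \(C\), with \(g(C)=n+1\) if there is none.

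Call a minimal cover \(C\) *reduced* if \(g(C)=n+1\) or \(C-f(C)+g(C)\) is feasible. The reduced covers are the strong covers whose heaviest members are the last items of that weight. Let \(\rho\) be their number.

**Proposition 2.** \(\rho\le R\).

*Proof.* Let \(C\) be reduced, let \(f=f(C)\), and lift \(C\) in any order. An index \(j<f\) has \(\pi_j\ge1\) and so receives a positive coefficient. An index \(j>f\) outside \(C\) receives the coefficient 0, because \(C-f+j\) is feasible. Thus \(C\) consists of the last \(|C|\) indices in the support of the facet, and \(|C|\) is determined by the right-hand side. Distinct reduced covers therefore give distinct facets. Q.E.D.

**Theorem 4.** *Every sequentially lifted facet can be obtained from a minimal cover of the form*

\[
[i,g-1]\cup(C\cap[g,n]),\qquad 1\le i<g\le n+1, \tag{7}
\]

*where \(C\) is a reduced cover. There are at most \(n\rho\le nR\) minimal covers of this form.*

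*Proof.* For fixed \(C\) and \(g\), the sets (7) are nested, so at most one is a minimal cover. This proves the count.

(a) Let \(\sum_j\alpha_jx_j\le s-1\) be obtained from a minimal cover \(S^0\) of size \(s\). Let \(S\) consist of the last \(s\) indices with \(\alpha_j=1\). By validity, \(S\) is a cover. For each \(u\), the \(u\)th element of \(S\) is no heavier than the \(u\)th element of \(S^0\). So the \(s-1\) heaviest elements of \(S\) form a feasible set, and \(S\) is minimal.

By Theorem 1, the facet is also obtained from \(S\), and it has the form (3) for a maximal free set \(K\). From now on \(\mu,\lambda,\pi,J\) and \(h\) refer to \(S\). We show that \(S\) has the form (7).

Put \(f=f(S)\) and \(g=g(S)\). If \(S\) is reduced, take \(C=S\) and \(i=f\). So assume that \(g\le n\) and that \(S-f+g\) is a cover, that is,

\[
a_f-a_g<\lambda. \tag{8}
\]

(b) Let \(j>f\) and \(j\notin S\). The set \((S-S_2)+j\) is feasible, so \(\alpha_j\le1\). By the choice of \(S\), \(\alpha_j=0\). Hence \(K\subseteq[1,f-1]\) and \(\pi_g=0\). By (8), \(g\in J\).

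Since \(K\) is maximal, there is an \(M\subseteq K\) such that \(M+g\) is an obstruction. The set \(M\) itself is not an obstruction. Thus \(u=h(M)\) is less than \(s\), and

\[
\mu_u-\lambda<a(M)\le\mu_{u+1}-\lambda-a_g .
\]

Let \(e\) be the \((u+1)\)st element of \(S\), and let \(B=M\cup(S-S_u)\). Since \(a(B)-a_0=a(M)-\mu_u+\lambda\), we obtain

\[
0<a(B)-a_0\le a_e-a_g<\lambda, \tag{9}
\]

where the last inequality follows from (8). In particular, \(f\le e<g\), and \(B\) is a cover that agrees with \(S\) on \([e,n]\).

(c) Among the covers that agree with \(S\) on \([e,n]\), choose \(C\) of least weight and, subject to this, with the largest sum of indices. By (9), \(a(C)-a_0<\lambda\). Every member of \(C\) belongs to \(S\) or precedes \(e\), and so weighs at least \(\lambda\). Hence \(C\) is a minimal cover.

Since \([e,g-1]\subseteq C\) and \(g\notin C\), either \(g(C)<e\) or \(g(C)=g\). In the first case, \(C-f(C)+g(C)\) is feasible by the choice of \(C\). In the second case, \(f(C)\le e\) and (9) give

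\[
a(C-f(C)+g)\le a(B)-a_e+a_g\le a_0 .
\]

So \(C\) is reduced, and \(S=[f,g-1]\cup(C\cap[g,n])\). Q.E.D.

It remains to find the reduced covers without passing through all minimal covers. For \(1\le i\le n+1\) and \(Y\subseteq[1,i-1]\), define

\[
\sigma_i(Y)=\min\{a(Z): Z\subseteq[i,n],\ Y\cup Z\text{ is a cover}\},
\]

with the value \(\infty\) if there is no such \(Z\).

**Lemma 4.** *For each \(i\), the function \(\sigma_i\) takes at most \(\rho+n+1\) values.*

*Proof.* Suppose that \(\sigma_i(Y)\) is finite. Among the sets attaining the minimum, choose \(Z\) with the largest sum of indices. Then choose \(Y'\subseteq[1,i-1]\) such that \(C=Y'\cup Z\) is a cover, with least weight and, subject to this, with the largest sum of indices.

Since \(a(Y')\le a(Y)\), every set that completes \(Y'\) to a cover also completes \(Y\). Hence \(\sigma_i(Y')=a(Z)=\sigma_i(Y)\). By the two choices, \(C\) is a minimal cover.

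If \(C\) is reduced, then \(\sigma_i(Y)=a(C\cap[i,n])\). This accounts for at most \(\rho\) values.

Otherwise \(C-f(C)+g(C)\) is a cover. The choice of \(Y'\) excludes \(g(C)<i\), and the choice of \(Z\) excludes \(f(C)\ge i\). So \(Y'=[f(C),i-1]\). There are at most \(n\) such intervals, which gives at most \(n\) further values. The value \(\infty\) is the only other possibility. Q.E.D.

**Theorem 5.** *The reduced covers can be listed in a number of operations polynomial in \(n\) and \(\rho\).*

*Proof.* (a) We first build the decision diagram of (1), as in [3]. The subset sums of \(a_i,\dots,a_n\) cut the real line into intervals, each containing its left end, if finite, but not its right end. Let \(I_i(c)\) be the interval containing \(c\). At level \(n+1\) the intervals are \((-\infty,0)\) and \([0,\infty)\), and

\[
I_i(c)=I_{i+1}(c)\cap\big(I_{i+1}(c-a_i)+a_i\big). \tag{10}
\]

Evaluate \(I_1(a_0)\) recursively by (10), storing each interval found. When \(c\) lies in an interval already stored at level \(i\), return that interval without further recursion.

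Each argument at level \(i\) has the form \(a_0-a(Y)\) with \(Y\subseteq[1,i-1]\), and the right end of its interval is \(\sigma_i(Y)\). By Lemma 4, at most \(\rho+n+1\) intervals are stored at each level. Each causes at most two recursive calls, so the work is polynomial.

Join each stored interval \(I_i(c)\), \(i\le n\), to \(I_{i+1}(c)\) by an arc labeled 0 and to \(I_{i+1}(c-a_i)\) by an arc labeled 1. By (10), these arcs do not depend on the choice of \(c\) in the interval. Every subset of \(N\) now defines a path from \(I_1(a_0)\), and it is a cover if and only if the path ends at \((-\infty,0)\).

(b) At most one minimal cover has \(g(C)=n+1\), and it is found directly. For the others, fix \(f=f(C)\), \(g=g(C)\le n\), and the last element \(z\) of \(C\). These data prescribe \(C\) on \([1,g]\cup[z,n]\). Such a set is a reduced cover if and only if \(C\) is a cover while \(C-z\) and \(C-f+g\) are feasible.

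Follow the paths of these three sets simultaneously. At level \(i\), their labels are determined by whether \(i\in C\). The desired sets therefore correspond bijectively to the paths between two specified nodes in a layered graph of triples of intervals. This graph has at most \((\rho+n+1)^3\) nodes per level.

Delete the nodes from which the terminal node cannot be reached. Depth-first search then lists the paths with \(O(n)\) steps for each. There are at most \(n^3\) choices of \((f,g,z)\). Q.E.D.

**Corollary 5.1.** *The strong covers can be listed in a number of operations polynomial in \(n\) and their number.*

*Proof.* Replacing the heaviest members of a reduced cover by equally many items of the same weight gives a strong cover. Each strong cover arises in this way from exactly one reduced cover. Q.E.D.

**Theorem 6.** *The \(R\) facets of \(P\) obtained from minimal covers by sequential lifting can be listed without repetition in \((2R)^{O(\log^2n)}\) operations. They can also be listed in \((nR)^{O(\log2a_0)}\) operations.*

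*Proof.* By Theorem 5 and Proposition 2, the reduced covers can be listed in a number of operations polynomial in \(n\) and \(R\). So can the at most \(nR\) minimal covers of the form (7). Each of these yields at most \(R\) facets, which we list by Theorem 2 or Theorem 3. By Theorem 4, every sequentially lifted facet appears. Repetitions are removed by comparing the inequalities. Q.E.D.

**Remark 2.** The only step in this proof without a polynomial bound is the listing for a single cover. An output-polynomial procedure for one cover would therefore give one for all covers together.
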